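# A Coin Weighing Bound for Every Class of Affine OneMax Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine OneMax (AOM) function is OneMax seen through an invertible affine map of $\mathbb F_2^n$. We prove that every class of at most $2^H$ such functions has black box complexity $O(H/\log(2+H/\log n))$, and that this is best possible for all $n$ and $1\le H\le n^2$. The proof rests on a sharp Littlewood–Offord inequality: an invertible matrix which preserves the Hamming weight of a fraction $\delta$ of all vectors differs from a permutation matrix by rank $O(\delta^{-2})$. We then show that the AOM functions built from $t$ transvections have complexity $\Theta(\min\{t+n/\log n,\ n^2/\log n\})$ for all $t$. No algorithm which identifies the function attains this bound. Under a low-noise LPN assumption, no polynomial time algorithm attains it either: such algorithms need $\Omega(n^2/\log n)$ evaluations as soon as $t\ge n^{1+\varepsilon}$.

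## 1 Introduction

A benchmark with a difficulty parameter is most useful when the effect of the parameter is known. Berny [1] proposed the class $\mathcal F$ of AOM functions, together with subclasses $\mathcal F_t$ in which the linear map is a product of $t$ elementary transvections. The length $t$ is meant to play the role of $k$ in NK landscapes, and experiments support this view. For the black box complexity [2], he proved $B_{\mathcal F_t}=O(n^{2t-1})$ and placed $B_{\mathcal F}$ between $\Omega(n/\log n)$ and $O(n^{10}\log^2 n)$. Sparse Fourier algorithms [3] lower the last bound to $O(n^2)$, and a standard sampling argument (Lemma 2) gives $O(n+t\log n)$ for $\mathcal F_t$. We know of no earlier lower bound which grows with $t$.

The model for an optimal result is the coin weighing theorem of Erdős and Rényi [4]. The $2^n$ translates of OneMax can be maximized with $O(n/\log n)$ evaluations, so that each evaluation yields $\Omega(\log n)$ useful bits. Similar rates are known for particular families such as weighted graphs and hypergraphs [5, 6]. In these results, as in [1, 3], the algorithm identifies the hidden object.

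Our main result (Theorem 2) extends the coin weighing bound to every class of AOM functions, with no assumption on its structure:
$$|\mathcal C|\le 2^H\quad\Longrightarrow\quad B_{\mathcal C}=O\!\left(\frac{H}{\log(2+H/\log n)}\right).$$
The corresponding statement for identification is false (Theorem 4). Evaluations may stop being informative long before the function is known. We show that, when this happens, the optimum is already cheap to find. Together with a matching lower bound, this determines the effect of the sequence length (Theorem 3):
$$B_{\mathcal F_t}=\Theta\!\left(\min\left\{t+\frac n{\log n},\ \frac{n^2}{\log n}\right\}\right).$$
Between the two ends of the scale, a transvection costs a constant number of evaluations.

The key step is to understand when two AOM functions often agree. MacWilliams [7] proved that weight preserving linear maps of binary codes are coordinate permutations. For the full space, Theorem 1 is a version of this fact in which only a small fraction of the weights is preserved. It has the same square root decay as the Littlewood–Offord inequality of Erdős [8]. The closest result we know is due to Aaronson and Nguyen [9], who showed that real matrices mapping many vertices of the cube into the cube are close to signed permutation-like matrices, up to low rank. Their setting and proof are different from ours.

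Several ingredients are borrowed. Bounding concentration by an integral of the characteristic function is classical [10]. Lemma 8 uses the passage to a spread subfamily from work on sunflowers [11]. Our lower bound follows the method of [12] and uses the communication complexity of matrix rank [13, 14]. The pseudorandom matrices of Sec. 5 adapt the constructions of [15, 16]; see [17] for related constructions of Clifford operators.

Sec. 2 compares pairs of AOM functions. Sec. 3 collects facts on products of transvections. Sec. 4 proves the main theorem and the matching lower bounds. Sec. 5 deals with polynomial time algorithms, and Sec. 6 lists what remains open.

## 2 General case

Throughout, $n\ge3$, logarithms are in base 2, and implied constants are absolute unless stated otherwise. Matrices are over $\mathbb F_2$. The letter $P$ denotes a permutation matrix, and $X$ a uniform random vector of $\mathbb F_2^n$.

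**Definition and basic properties.** Let $\ell$ be the Hamming weight. The class $\mathcal F$ consists of the functions $f(x)=\ell(Mx+b)$ with $M\in\mathrm{GL}(n,\mathbb F_2)$ and $b\in\mathbb F_2^n$. The optimum of $f$ is the solution $x^*$ of $Mx^*+b=1^n$. The runtime of an algorithm is the number of evaluations up to and including the first evaluation of $x^*$. For $\mathcal C\subseteq\mathcal F$, $B_{\mathcal C}$ is the least worst case expected runtime of a randomized algorithm on $\mathcal C$.

A function determines $(M,b)$ up to a permutation of the rows [1]. For $f(x)=\ell(Mx+b)$ and $g(x)=\ell(M'x+b')$, we can therefore define the *rank distance*
$$\Delta(f,g)=\min_P\ \operatorname{rk}(PM+M').$$
It does not change when $f$ and $g$ are composed with the same invertible affine map.

A linear subspace $V$ is *$k$-generic* for $f$ if no sum of between $1$ and $k$ distinct rows of $M$ vanishes on $V$. The whole space is $k$-generic for all $k$.

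**Lemma 1.** *Let $V$ be 4-generic for both $f$ and $g$. Either $f$ and $g$ differ on at least $1/12$ of $V$, or there is a $P$ such that $P(Mv+b)=M'v+b'$ for all $v\in V$.*

*Proof.* We have $n-2f(v)=\sum_i(-1)^{(Mv+b)_i}$. For uniform $v\in V$, the terms are 4-wise independent signs, and each is a character of $V$ up to sign. The same holds for $g$. Cancel the terms common to the two sums, and let $Y$ and $Z$ be what remains. Each has the same number $k$ of terms. If $k=0$, we obtain $P$.

Otherwise $\mathbb E(YZ)\le0$, so $\mathbb E(Y-Z)^2\ge2k$. Since $\mathbb EY^4,\mathbb EZ^4\le3k^2$, we have $\mathbb E(Y-Z)^4\le48k^2$. By Cauchy–Schwarz, $\mathbb P(Y\ne Z)\ge(2k)^2/(48k^2)=1/12$. ∎

For a class $\mathcal N$, the procedure $\mathrm{Identify}(f,\mathcal N,V)$ evaluates $f$ at independent uniform points of $V$. It returns any $h\in\mathcal N$ which agrees with the answers and for which $V$ is 4-generic.

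**Lemma 2.** *Suppose that the members of $\mathcal N$ have at most $N$ distinct restrictions to $V$, and that $V$ is 4-generic for $f\in\mathcal N$. With $O(1+\log N)$ evaluations, Identify returns a function equal to $f$ on $V$ with probability at least $9/10$.*

*Proof.* By Lemma 1, some wrong restriction survives $q$ evaluations with probability at most $N(11/12)^q$. ∎

**Fourier analysis.** We now show that functions at large rank distance rarely agree. We write $A_{IJ}$ for the submatrix of $A$ with rows $I$ and columns $J$.

**Lemma 3.** *Let $A$ be invertible and $\Delta=\min_P\operatorname{rk}(A+P)$. There are sets $I,J,J'$ of a common size $R\ge\Delta/4$, with $J\cap J'=\emptyset$, such that $A_{IJ}$ and $A_{IJ'}$ are invertible.*

*Proof.* Let $a_i$ be the rows of $A$ and $e_j$ the unit vectors. Choose $I$ and $J$ of the largest common size $R\geq 0$ such that $A_{IJ}$ is invertible and the $2R$ vectors $a_i$ ($i\in I$) and $e_j$ ($j\in J$) are independent. The second condition says that $A_{IJ^c}$ has rank $R$, which provides $J'$. Let $W$ be the span of these $2R$ vectors.

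The Schur complement of $A_{IJ}$ is invertible, so its determinant has a nonzero term. This gives a bijection $\pi:I^c\to J^c$ such that $A_{I\cup\{i\},J\cup\{\pi(i)\}}$ is invertible for every $i\notin I$. By maximality, one of $a_i$, $e_{\pi(i)}$ and $a_i+e_{\pi(i)}$ lies in $W$. The rows of $A$ are independent and $\dim W=2R$, so the first case occurs for at most $R$ indices $i\notin I$. The same holds for the second case.

Extend $\pi$ by any bijection $I\to J$, and let $P$ have rows $e_{\pi(i)}$. All but at most $2R$ rows of $A+P$ lie in $W$. Hence $\Delta\le4R$. ∎

**Lemma 4.** *Let $A,A'\in\mathrm{GL}(R,\mathbb F_2)$ and $c\in\mathbb F_2^R$. Let $\xi,\xi'\in\mathbb F_2^R$ have independent Bernoulli$(p)$ coordinates, where $p\le1/2$, and put $q=2p(1-p)$. For $0<s\le1$,*
$$\mathbb E\,s^{\ell(A\xi+A'\xi'+c)}\le(1-q+qs)^R .$$

*Proof.* Generate $(\xi,\xi')$ by marking each of the $2R$ columns of $A$ and $A'$ independently with probability $2p$. Marked columns receive a uniform coefficient and the others receive $0$. Given the marks, $A\xi+A'\xi'+c$ is uniform on an affine subspace whose dimension $\rho$ is the rank of the marked columns. Some $\rho$ of its coordinates are then uniform and independent. The conditional expectation is thus at most $\sigma^\rho$, where $\sigma=(1+s)/2$.

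If $k$ columns of $A$ are marked, complete them to a basis with $R-k$ columns of $A'$. Averaging over the marks of $A'$ bounds $\mathbb E\sigma^\rho$ by $\sigma^k(1-2p+2p\sigma)^{R-k}$. Averaging over the marks of $A$ gives
$$\big(2p\sigma+(1-2p)(1-2p+2p\sigma)\big)^R=(1-q+qs)^R.\qquad∎$$

**Theorem 1.** *Let $f,g\in\mathcal F$ with $\Delta=\Delta(f,g)\ge1$. For every integer $z$,*
$$\mathbb P\big(f(X)-g(X)=z\big)\le 25/\sqrt\Delta .$$

*Proof.* Let $\varphi(\theta)=\mathbb E\exp(2\mathrm i\theta(f(X)-g(X)))$ and $\beta_p(\xi)=p^{\ell(\xi)}(1-p)^{n-\ell(\xi)}$. We have
$$e^{2\mathrm i\theta f(x)}=e^{\mathrm in\theta}\prod_{j=1}^n\big(\cos\theta-\mathrm i\sin\theta\,(-1)^{(Mx+b)_j}\big).$$
The Fourier coefficient of this function at $M^\top\xi$ has modulus $\beta_{\sin^2\theta}(\xi)^{1/2}$. Put $A=(M'^\top)^{-1}M^\top$, so that $\min_P\operatorname{rk}(A+P)=\Delta$. Put also $p=\min\{\sin^2\theta,\cos^2\theta\}$. Parseval's identity gives
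$$|\varphi(\theta)|\le\sum_\xi\sqrt{\beta_p(\xi)\,\beta_p(A\xi+c)}.$$
Here $c=0$ if $\sin^2\theta\le1/2$. Otherwise $c=A1^n+1^n$, because $\beta_{1-p}(\xi)=\beta_p(\xi+1^n)$.

Assume $p>0$. Take $I,J,J'$ from Lemma 3, and let $w(\xi)=\ell((A\xi+c)_I)$, $q=2p(1-p)$ and $s=\sqrt{p/q}\le1$. By Cauchy–Schwarz,
$$|\varphi(\theta)|^2\le\Big(\sum_\xi\beta_p(\xi)s^{w(\xi)}\Big)\Big(\sum_\xi\beta_p(A\xi+c)s^{-w(\xi)}\Big).$$
To bound the first factor, condition on the coordinates of $\xi$ outside $J\cup J'$ and apply Lemma 4. The second factor equals $(1-p+p/s)^R$, since $\xi\mapsto A\xi+c$ is a bijection. Therefore
$$|\varphi(\theta)|^2\le(1-q+qs)^R(1-p+p/s)^R\le\exp\big(-R(\sqrt q-\sqrt p)^2\big).$$
Since $q-p=p(1-2p)$ and $q\le2p$, we have
$$(\sqrt q-\sqrt p)^2\ge \frac{p(1-2p)^2}6\ge\frac{\sin^2 4\theta}{96}.$$
So $|\varphi(\theta)|\le\exp(-a\sin^24\theta)$ with $a=\Delta/768$, and this is trivially true when $p=0$. By Fourier inversion and the inequality $\sin u\ge2u/\pi$ on $[0,\pi/2]$, the probability in the statement is at most
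$$\frac1\pi\int_0^\pi|\varphi(\theta)|\,d\theta\le\frac2\pi\int_0^\infty e^{-4au^2/\pi^2}du=\sqrt{192\pi/\Delta}<25/\sqrt\Delta.\qquad∎$$

In particular, if $\ell(Mx)=\ell(x)$ for a fraction $\delta$ of all $x$, then $\operatorname{rk}(M+P)\le625/\delta^2$ for some $P$.

The order of this bound is optimal. Let $M$ add $x_{2i}$ to $x_{2i-1}$ for $i=1,\dots,k$. Then $\delta=\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. Every matrix $M+P$ has at least $k$ nonzero rows and at most three ones in each column, so its rank is at least $k/3$.

## 3 Tunable complexity

For $i\ne j$, the transvection $\tau_{ij}$ adds $x_j$ to $x_i$. As in [1], $G_t$ is the set of products of $t$ transvections, and $\mathcal F_t$ is the class of AOM functions with $M\in G_t$. The subclass with $b=0$ is denoted by $\mathcal F_t^0$. Clearly
$$\log|\mathcal F_t^0|\le2t\log n,\qquad \log|\mathcal F_t|\le n+2t\log n,\qquad\log|\mathcal F|\le n^2+n.\tag{1}$$

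**Lemma 5.**
1. *If $t\ge s+4$, then $G_s\subseteq G_t$.*
2. *Every matrix of $\mathrm{GL}(m,\mathbb F_2)$ is a product of $O(m^2/\log m)$ transvections.*
3. *Let $x$ and $y$ be disjoint blocks of $k$ and $s$ coordinates. For every $k\times s$ matrix $A$, the map $x\leftarrow x+Ay$ is a product of at most $2s+k2^k$ transvections.*

*Proof.* Since $\tau_{12}^2=I$ and $(\tau_{12}\tau_{23})^2\tau_{13}=I$, the identity has words of every length at least 4. The second statement is the theorem of Patel, Markov and Hayes [18]. For the third, group the coordinates of $y$ according to their column in $A$. Sum each group into one of its members, add that member to the required coordinates of $x$, and undo the sums. ∎

## 4 Black box complexity

We first treat an arbitrary class. Random evaluations are made until the value at a fresh random point can be predicted up to a short list. The following definition describes the situation at that moment.

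**Definition 1.** Let $L\ge2$ be an integer. A class $\mathcal G\subseteq\mathcal F$ is *$L$-narrow* if there are sets $S(x)$ of at most $L$ integers, one for each $x\in\mathbb F_2^n$, such that $\mathbb P(f(X)\notin S(X))\le1/5$ for every $f\in\mathcal G$.

**Lemma 6.** *Let $f$ be drawn from a known distribution on $\mathcal F$ with Shannon entropy at most $H$, where $H\ge1$. After $m=\lceil25H/\log L\rceil$ uniform random evaluations, one can name an $L$-narrow class which contains $f$ with probability at least $4/5$.*

*Proof.* Let $T_j$ consist of the first $j$ points and their values, and let $X$ be a fresh point. Write $\mathrm{Ent}$ for Shannon entropy. By the chain rule, and because conditioning reduces entropy,
$$H\ge\sum_{j=0}^{m-1}\mathrm{Ent}(f(X)\mid X,T_j)\ge m\,\mathrm{Ent}(f(X)\mid X,T_m).$$
Let $\pi_x$ be the conditional law of $f(x)$ given $T_m$, and let $S(x)=\{a:\pi_x(a)\ge1/L\}$. The last entropy is the mean of $\log(1/\pi_X(f(X)))$. By Markov's inequality, $\mathbb P(f(X)\notin S(X))\le H/(m\log L)\le1/25$.

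A second application shows that, with probability at least $4/5$ over $(f,T_m)$, this probability over $X$ alone is at most $1/5$. Name the class of all AOM functions with this property. ∎

Fix an $L$-narrow class $\mathcal G$ and put $r=10^4L^2$. For any random point $Y$ and any nonnegative function $w$, Cauchy–Schwarz gives
$$\Big(\mathbb E\sum_{a\in S(Y)}w(Y,a)\Big)^2\le L\;\mathbb E\sum_a w(Y,a)^2.\tag{2}$$

**Lemma 7.** *$\mathcal G$ is covered by at most $3L$ balls of radius $r$ for the rank distance.*

*Proof.* Let $f_1,\dots,f_s$ be a maximal family in $\mathcal G$ with pairwise distances greater than $r$. By Theorem 1, two distinct members agree at $X$ with probability at most $1/(4L)$. Apply (2) with $Y=X$ and $w(x,a)=|\{j:f_j(x)=a\}|/s$. This gives $16/25\le L/s+1/4$, so $s\le3L$. ∎

Consider one of these balls, and let $\mathcal N$ be its intersection with $\mathcal G$. After an affine change of variable, which preserves narrowness, we may assume that its center is $\ell$. For each $f\in\mathcal N$, fix a representation
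$$f(x)=\ell(x+E_fx+b_f),\qquad \operatorname{rk}E_f\le r,$$
and let $U_f=b_f+\operatorname{im}E_f$. The optimum of $f$ lies in the affine subspace $1^n+U_f$. The class $\mathcal N$ can be very large, but it has few such subspaces.

**Lemma 8.** *The number of distinct subspaces $U_f$, for $f\in\mathcal N$, is $2^{O(L^8\log n)}$.*

*Proof.* Call a vector $y$ *visible* if there is an affine subspace $K$ of codimension at most $r$ such that $\ell(x+y)\in S(x)$ for at least half of the $x\in K$. We call $K$ a witness for $y$.

The fibers of $x\mapsto E_fx+b_f$ have equal size and codimension at most $r$. On the fiber of $y\in U_f$, we have $f(x)=\ell(x+y)$. By narrowness, at most $2/5$ of the points of $U_f$ fail to be visible. The visible ones are therefore not contained in a hyperplane of $U_f$, so $U_f$ is the affine span of at most $r+1$ visible vectors. It suffices to show that there are $2^{O(L^6\log n)}$ visible vectors.

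*Step 1: distant vectors rarely collide.* Let $D=2r+(16L(2r+1))^2=O(L^6)$. Let $y,y'$ be at Hamming distance at least $D$, and let $Y$ be uniform on an affine subspace of codimension at most $2r$. Some $n-2r$ coordinates of $Y$ are uniform and independent. Hence $\ell(Y+y)-\ell(Y+y')$ is a sum of at least $D-2r$ independent uniform signs, plus a term of absolute value at most $2r$. A sum of $N$ such signs takes at most $2r+1$ values in $[-2r,2r]$, each with probability at most $N^{-1/2}$. Thus
$$\mathbb P\big(\ell(Y+y)=\ell(Y+y')\big)\le\frac{2r+1}{\sqrt{D-2r}}=\frac1{16L}.\tag{3}$$

*Step 2: a spread subfamily.* Let $\kappa=16L\,4^r$. Suppose that $y_1,\dots,y_s$ are visible, with pairwise distances at least $D$, and that $s\ge\kappa^{r+1}$. Let $K_1,\dots,K_s$ be witnesses. Choose an affine subspace $K$ which maximizes
$$\kappa^{\operatorname{codim}K}\,|\{j:K_j\subseteq K\}|,$$
and let $J=\{j:K_j\subseteq K\}$. Comparison with the whole space shows that $J\neq\emptyset$. Hence $\operatorname{codim}K\le r$ and $|J|\ge s\kappa^{-r}\ge\kappa$. By maximality, every hyperplane of $K$ contains at most $|J|/\kappa$ of the witnesses.

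Call $(j,k)\in J^2$ *bad* if $j=k$ or if $K_j$ and $K_k$ lie in a common hyperplane of $K$. Each $K_j$ lies in at most $2^r-1$ hyperplanes of $K$. The fraction of bad pairs is therefore at most $2^r/\kappa$.

*Step 3: counting collisions.* Let $Y$ be uniform on $K$. For $j\in J$, let $\phi_j=(|K|/|K_j|)\mathbf 1_{K_j}$. Then $\mathbb E\phi_j(Y)=1$ and $\phi_j\le2^r$, so $\mathbb E\phi_j(Y)\phi_k(Y)\le2^r$ for all pairs.

If $(j,k)$ is not bad, then $K_j$ and $K_k$ affinely span $K$. Either they are disjoint or $|K_j\cap K_k|\,|K|=|K_j|\,|K_k|$. In both cases $\mathbb E\phi_j(Y)\phi_k(Y)\le1$. Applying (3) on $K_j\cap K_k$ when it is nonempty, we get
$$\mathbb E\big[\phi_j(Y)\phi_k(Y)\,\mathbf 1\{\ell(Y+y_j)=\ell(Y+y_k)\}\big]\le\frac1{16L}.$$
Now apply (2) to $w(x,a)=|J|^{-1}\sum_{j\in J}\phi_j(x)\mathbf 1\{\ell(x+y_j)=a\}$. By visibility, the left side is at least $1/4$. The right side is at most $L(1/(16L)+4^r/\kappa)=1/8$, a contradiction.

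The visible vectors are thus covered by fewer than $\kappa^{r+1}$ Hamming balls of radius $D$. Their number is at most $\kappa^{r+1}(n+1)^D=2^{O(L^6\log n)}$. ∎

The restriction of $f\in\mathcal N$ to a subspace $V$ is determined by $U_f$ and an affine map $V\to U_f$. By Lemma 8, the number of restrictions is at most
$$2^{O(L^8\log n)+r(\dim V+1)}.\tag{4}$$
Alg. 1 uses this twice. It first locates a small subspace containing the optimum, and then learns $f$ on that subspace. It stops if a call to Identify finds no candidate.

> **Algorithm 1.** Search in one ball $\mathcal N$.
> 1. $V\leftarrow$ the span of $d=\lceil10r\log n\rceil$ independent uniform vectors
> 2. $h\leftarrow\mathrm{Identify}(f,\mathcal N,V)$
> 3. $V'\leftarrow$ the linear span of $V$ and $1^n+U_h$
> 4. $h'\leftarrow\mathrm{Identify}(f,\mathcal N,V')$
> 5. Evaluate $f$ at a point of $V'$ which maximizes $h'$ on $V'$

**Lemma 9.** *Alg. 1 makes $O(L^8\log n)$ evaluations. If $f\in\mathcal N$, it evaluates the optimum with probability at least $3/4$.*

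*Proof.* Since $\dim V'\le d+r+1$, the number of evaluations follows from (4) and Lemma 2. Let $M=I+E_f$, and consider two events:

- (a) $V$ is $(4r+2)$-generic for $f$.
- (b) $(PM+I)V=\operatorname{im}(PM+I)$ for every $P$ with $\operatorname{rk}(P+I)\le2r$.

Event (a) fails with probability at most $(n+1)^{4r+2}2^{-d}$.

The rank of $P+I$ is $n$ minus the number of cycles of $P$. So each $P$ in (b) is a product of at most $2r$ transpositions, and there are at most $n^{4r}$ of them. For each one, $PM+I=(P+I)M+E_f$ has rank at most $3r$. The images of the $d$ random vectors fail to span its image with probability at most $2^{3r-d}$. Thus (a) and (b) hold together with probability at least $19/20$.

Assume that they hold and that $h=f$ on $V$. By Lemma 1, there is a $P$ such that
$$Pb_f=b_h,\qquad (PM+I)v=E_hv\quad\text{for all }v\in V.$$
Hence $(P+I)M=(PM+I)+E_f$ has rank at most $2r$ on $V$.

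We claim that $\operatorname{rk}(P+I)\le2r$. Otherwise, take $2r+1$ independent rows of $P+I$. Each has weight two, so their nontrivial combinations are nonzero vectors of weight at most $4r+2$. By (a), the corresponding rows of $(P+I)M$ are independent on $V$, which is impossible.

We can now apply (b), which gives $\operatorname{im}(PM+I)=E_hV\subseteq\operatorname{im}E_h$. The optimum satisfies $P(Mx^*+b_f)=1^n$, so
$$x^*=1^n+b_h+(PM+I)x^*\in1^n+U_h\subseteq V'.$$
The space $V'$ contains $V$ and is therefore 4-generic for $f$. If $h'=f$ on $V'$, line 5 evaluates $x^*$. The total failure probability is at most $1/20+2/10$. ∎

**Theorem 2.** *Let $H\ge1$. Every class $\mathcal C\subseteq\mathcal F$ with $|\mathcal C|\le2^H$ satisfies*
$$B_{\mathcal C}=O\!\left(\frac H{\log(2+H/\log n)}\right).$$

*Proof.* Let $\rho=H/\log n$. If $\rho<2^{10}$, apply Lemma 2 with $V=\mathbb F_2^n$, evaluate the optimum of the returned function, and repeat until success. This takes $O(H)$ evaluations in expectation.

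Otherwise let $L=\lfloor\rho^{1/10}\rfloor\ge2$, and fix any distribution on $\mathcal C$. Apply Lemma 6, and then run Alg. 1 on each of the balls given by Lemma 7. The optimum is evaluated with probability at least $\frac45\cdot\frac34=\frac35$. The number of evaluations is at most
$$Q=O\big(H/\log L+L^9\log n\big)=O\big(H/\log\rho+H\rho^{-1/10}\big)=O(H/\log\rho),$$
where $Q$ does not depend on the distribution.

There are finitely many deterministic algorithms with budget $Q$. By the minimax theorem, some randomized algorithm with budget $Q$ succeeds with probability at least $3/5$ on every $f\in\mathcal C$. Independent restarts give $B_{\mathcal C}\le5Q/3$. ∎

We turn to lower bounds and to the classes $\mathcal F_t$. We use two known results.

The first is the *counting bound* [2]. Suppose that a class contains $N$ functions with distinct optima, and that these functions take at most $k\ge2$ values at each point. Then its complexity is $\Omega(\log N/\log k)$. The same bound holds for identifying one of $N$ distinct functions with probability $2/3$. Both follow by counting the nodes of a decision tree.

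The second concerns two players who hold $m\times m$ matrices $A$ and $A'$. Any public coin protocol which distinguishes $\operatorname{rk}(A+A')=m$ from $\operatorname{rk}(A+A')=m-1$ with error at most $1/4$ exchanges $\Omega(m^2)$ bits ([13]; see [14, Theorem 1.1]).

**Lemma 10.** *$B_{\mathcal F_t^0}=\Omega(\min\{t,\ n^2/\log n\})$.*

*Proof.* Let $t'=\min\{t,\lfloor n^2/\log n\rfloor\}$, which we may assume is large. Let $m=\lfloor c_0\sqrt{t'\log t'}\rfloor$. For a small enough constant $c_0$, we have $2m+1\le n$, and Lemma 5 shows that $G_t$ contains $M\oplus I$ for every $M\in\mathrm{GL}(2m+1,\mathbb F_2)$.

The players draw a public uniform vector $c\in\mathbb F_2^m$. They split $x$ as $(x_0,u,v,w)$, where $x_0$ is a bit and $u,v\in\mathbb F_2^m$, and consider
$$f(x)=x_0+\ell(u+Av)+\ell(u+A'v+x_0c)+\ell(w).$$
They can evaluate $f$ at any common point by exchanging $O(\log m)$ bits.

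If $A+A'$ is invertible, then $f\in\mathcal F_t^0$. In all cases, $f(x)=n$ implies $(A+A')v=c$. If $A+A'$ is singular, the value $n$ is therefore attained with probability at most $1/2$ over $c$.

Given an algorithm with expected runtime at most $q$ on $\mathcal F^0_t$, the players simulate $\lceil4q\rceil$ evaluations and accept if they see the value $n$. They accept with probability at least $3/4$ in the invertible case and at most $1/2$ in the singular case. A constant number of repetitions solves the rank problem. Hence $q=\Omega(m^2/\log m)=\Omega(t')$. ∎

**Theorem 3.** *For all $n\ge3$ and $t\ge1$,*
$$B_{\mathcal F_t}=\Theta\!\left(\min\left\{t+\frac n{\log n},\ \frac{n^2}{\log n}\right\}\right),\qquad B_{\mathcal F_t^0}=\Theta\!\left(\min\left\{\frac{t\log n}{\log(t+1)},\ \frac{n^2}{\log n}\right\}\right).$$

*Proof.* The upper bounds follow from Theorem 2 and (1).

Every point is the optimum of some function in $\mathcal F_t$, so the counting bound gives $B_{\mathcal F_t}=\Omega(n/\log n)$. Since $\mathcal F_t^0\subseteq\mathcal F_t$, Lemma 10 completes the first estimate. It also gives the second one when $t>\sqrt n$.

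For $t\le\sqrt n$, consider the functions $\ell\circ\prod_{i\in S}\tau_{i1}$, where $S\subseteq[2..n]$ and $|S|=t$. Their optima are distinct, and their values at $x$ lie within $t$ of $\ell(x)$. The counting bound gives $\Omega(\log\binom{n-1}t/\log(2t+1))$, as required. ∎

**Corollary 1.** *For all $n\ge3$ and $1\le H\le n^2$, some class of at most $2^H$ AOM functions attains the bound of Theorem 2 up to a constant factor.*

*Proof.* If $H\ge2\log n$, take $\mathcal F_t^0$ with $t=\lfloor H/(2\log n)\rfloor$. Otherwise, apply the counting bound to $\min\{\lfloor2^H\rfloor,n-1\}$ of the functions $\ell\circ\tau_{i1}$. ∎

An optimal algorithm cannot, in general, learn the function it maximizes.

**Theorem 4.** *Let $t=n$. Then $B_{\mathcal F_t}=\Theta(n)$, whereas identifying $f\in\mathcal F_t$ with probability $2/3$ requires $\Omega(n\log n/\log\log n)$ evaluations.*

*Proof.* The first statement is a case of Theorem 3. For the second, let $k=\lfloor\frac12\log n\rfloor$ and $s=\lfloor n/4\rfloor$. For large $n$, Lemma 5 places all $2^{ks}$ maps $x\leftarrow x+Ay$ in $G_n$. They have distinct sets of rows, so they define distinct functions. These functions take at most $2k+1$ values at each point, and the counting bound gives $\Omega(ks/\log k)$. ∎

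## 5 Polynomial time algorithms

Black box complexity ignores the time spent between evaluations, and the algorithm of Theorem 2 searches through exponentially many candidates. We show that it cannot be made efficient under a low-noise form of the learning parity with noise assumption. This section alone is conditional. Two distributions are *indistinguishable* if circuits of polynomial size tell them apart only with negligible advantage.

**Assumption (LPN).** *Fix any $\gamma\in(0,1)$. Let $A\in\mathbb F_2^{k^2\times k}$ and $s\in\mathbb F_2^k$ be uniform, and let $e$ have independent Bernoulli$(k^{-\gamma})$ coordinates. Then $(A,As+e)$ is indistinguishable from uniform.*

**Lemma 11.** *Assume LPN and fix $\varepsilon\in(0,1)$. Let $N$ be the largest power of two not exceeding $n/2$. There is a random $M\in\mathrm{GL}(N,\mathbb F_2)$, indistinguishable from a uniform one, such that $M\oplus I_{n-N}$ is a product of $o(n^{1+\varepsilon})$ transvections in expectation.*

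*Proof.* Let $\eta=\varepsilon/3$ and $\gamma=1-\eta$. Constants in this proof depend on $\varepsilon$. For powers of two $m\le N/2$, we define a distribution $\mathcal D_m$ on $m\times m$ matrices by the recursion of [15, 16].

If $m\le n^\eta$, then $\mathcal D_m$ is uniform. Otherwise, let $k$ be the largest power of two not exceeding $m^\gamma$, and output $A=A_1A_2+E$. Here $A_1$ is $m\times k$ and $A_2$ is $k\times m$, and both are made of independent blocks drawn from $\mathcal D_k$. The entries of $E$ are independent Bernoulli$(k^{-\gamma})$.

The recursion has constant depth, every $k$ which occurs is $n^{\Omega(1)}$, and $m\le k^2$ for large $n$. By induction, $A_1$ and $A_2$ can be replaced by uniform matrices without a distinguisher noticing. By LPN, the columns of $A$ can then be replaced by uniform columns one at a time. So $\mathcal D_m$ is indistinguishable from uniform.

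Let $x$ and $y$ be disjoint blocks of $m$ coordinates, and let $z$ be $k$ other coordinates among the $n$ available. The sequence
$$x\leftarrow x+A_1z,\quad z\leftarrow z+A_2y,\quad x\leftarrow x+A_1z,\quad z\leftarrow z+A_2y,\quad x\leftarrow x+Ey$$
performs $x\leftarrow x+Ay$ and restores $z$. Its expected number $c(m)$ of transvections satisfies
$$c(m)/m\le4c(k)/k+mk^{-\gamma}\le4c(k)/k+2n^{2\eta}.$$
In the base case $c(m)/m\le n^\eta$. Hence $c(m)=O(mn^{2\eta})$.

By the Bruhat decomposition, a uniform element of $\mathrm{GL}(N,\mathbb F_2)$ can be sampled as $U_1PU_2$. The three factors are independent, $U_1$ and $U_2$ are uniform upper unitriangular matrices, and $P$ is the Bruhat permutation of a uniform invertible matrix. The factor $P$ is a product of at most $3N$ transvections. Each $U_i$ can be sampled as
$$\begin{pmatrix}U'&0\\0&U''\end{pmatrix}\begin{pmatrix}I&A\\0&I\end{pmatrix},$$
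with $A$ uniform and $U',U''$ sampled recursively.

Draw every block $A$ from the corresponding $\mathcal D_m$ instead. A hybrid argument shows that the result is indistinguishable from uniform. There are $\log N$ levels, and the block sizes at each level add up to $N/2$. The expected length is $O(n^{1+2\eta}\log n)=o(n^{1+\varepsilon})$. ∎

**Theorem 5.** *Assume LPN. Fix $\varepsilon\in(0,1)$ and let $t\ge n^{1+\varepsilon}$. Every algorithm which spends time polynomial in $n$ per evaluation has expected runtime $\Omega(n^2/\log n)$ on some function of $\mathcal F_t$.*

*Proof.* Let $q$ be its worst case expected runtime on $\mathcal F_t$. We may assume $q\le n^2$. Consider the following test on a matrix $M\in\mathrm{GL}(N,\mathbb F_2)$. Draw a uniform $b\in\mathbb F_2^N$, run the algorithm for $\lceil10q\rceil$ evaluations on $(x,w)\mapsto\ell(Mx+b)+\ell(w)$, and accept if the value $n$ appears. The test has polynomial size.

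For the matrix of Lemma 11, this function belongs to $\mathcal F_t$ with probability $1-o(1)$, by Markov's inequality and Lemma 5. So the test accepts with probability at least $9/10-o(1)$. For large $n$, it must therefore accept a uniform $M$ with probability at least $4/5$.

Composing any AOM function in dimension $N$ with a uniform invertible affine map makes its pair $(M,b)$ uniform. With restarts, we can thus maximize every AOM function in dimension $N$ with $O(q)$ evaluations in expectation. Lemma 10 gives $q=\Omega(N^2/\log N)=\Omega(n^2/\log n)$. ∎

At $t=\lceil n^{1+\varepsilon}\rceil$, unrestricted algorithms need only $\Theta(n^{1+\varepsilon})$ evaluations. The gap is nearly as large as possible, since $O(n^2)$ evaluations suffice in polynomial time [3].

## 6 Conclusion

The size of a class of AOM functions alone guarantees a coin weighing bound on its black box complexity, and no better guarantee in terms of size is possible. The reason is a rigidity property: functions which often agree differ by low rank, and their optima can then be found without identifying them. The number of transvections is a linear scale of difficulty from $n/\log n$ to $n^2/\log n$. Under LPN, polynomial time algorithms reach the top of this scale after only $n^{1+\varepsilon}$ transvections.

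Our lower bounds concern the hardest functions of $\mathcal F_t$. We do not know whether the uniformly random transvection sequences used in the experiments of [1] are as hard. It is also open whether Theorems 1 and 2 hold when OneMax is replaced by a linear function with arbitrary nonzero weights.

## References

[1] A. Berny. Affine OneMax. arXiv:2106.06876, 2021.

[2] S. Droste, T. Jansen, I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems* 39, 2006.

[3] A. Amrollahi, A. Zandieh, M. Kapralov, A. Krause. Efficiently learning Fourier sparse set functions. *NeurIPS*, 2019.

[4] P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8, 1963.

[5] S.-S. Choi, J. H. Kim. Optimal query complexity bounds for finding graphs. *STOC*, 2008.

[6] N. H. Bshouty, H. Mazzawi. Optimal query complexity for reconstructing hypergraphs. *STACS*, 2010.

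[7] F. J. MacWilliams. *Combinatorial problems of elementary abelian groups*. PhD thesis, Harvard University, 1962.

[8] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[9] S. Aaronson, H. Nguyen. Near invariance of the hypercube. arXiv:1409.7447, 2014.

[10] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[11] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

[12] E. Blais, J. Brody, K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity* 21, 2012.

[13] Y. Li, X. Sun, C. Wang, D. P. Woodruff. On the communication complexity of linear algebraic problems in the message passing model. arXiv:1407.4755, 2014.

[14] A. A. Sherstov, A. A. Storozhenko. The communication complexity of approximating matrix rank. arXiv:2410.20094, 2024.

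[15] V. Vaikuntanathan, O. Zamir. Improving algorithmic efficiency using cryptography: trapdoored matrices and applications. Preprint, 2025.

[16] M. Braverman, S. Newman. Practical secure delegated linear algebra with trapdoored matrices. Preprint, 2025.

[17] M. Hhan, H. Lee. Trapdoored Clifford operators and applications. arXiv:2610.01848, 2026.

[18] K. N. Patel, I. L. Markov, J. P. Hayes. Optimal synthesis of linear reversible circuits. *Quantum Information and Computation* 8, 2008.
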